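\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\noindent\textit{Proof:}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Potential-Function Proof of the Regret Bound for Decentralized Multi-Player Q-Learning in Episodic Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Xu, Bi and Chang on cooperative learning in episodic tabular Markov decision processes (MDPs). The theorem says that players who share a reward but cannot see each other's actions incur $O(\sqrt{H^4SAT\iota})$ regret under \texttt{mQ-learning}. Here $H$ is the horizon, $S$ the number of states, $A$ the number of joint actions, $T$ the number of steps, and $\iota$ a logarithmic factor. The standard proof, due to Jin et al., expands each Q-value as a weighted sum over its history, establishes three properties of the weights, and regroups a double sum. We replace these steps by a one-step identity for a potential, namely the total error of the Q-table weighted by visit counts. The algorithm, the hypotheses and the rate are unchanged, and the constant is explicit. We also show by example that the companion theorems for independent rewards fail as stated. When actions are observed, our proof recovers the claimed rate for a modified protocol.
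\end{abstract}

\begin{IEEEkeywords}
Q-learning, potential functions, regret bounds, episodic MDPs, multi-player learning, information asymmetry
\end{IEEEkeywords}

\section{Introduction}

When several agents control one system and cannot exchange messages, each has to learn what the team should do from its own observations. For multi-armed bandits, this problem has been studied with hidden actions, with private rewards, and with both \cite{chang2021,chang2023}.

Xu, Bi and Chang \cite{xu2026} carry these three models over to episodic MDPs, where they are called Problems A, B and C. Their main theorem \cite[Theorem~3]{xu2026} concerns Problem~A, in which actions are hidden and the reward is shared. It gives the team the regret that Jin, Allen-Zhu, Bubeck and Jordan \cite{jin2018} obtained for a single optimistic Q-learner. Coordination is the easy part, because players with the same data compute the same table. The work lies in the analysis of Q-learning, for which \cite{xu2026} follows \cite{jin2018}. That analysis tracks the influence of every sample on every later estimate.

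We show that this bookkeeping can be dropped. Suppose that a table entry has been visited $N$ times and exceeds its optimal value by $D$. With the usual learning rate, the next visit changes the product $(1+N/H)D$ by exactly
\[
 \Big(1+\frac1H\Big)\cdot(\text{error of the new target})\;-\;D .
\]
The target at one step contains the value estimate at the next step. Geometrically weighted, these changes therefore telescope along an episode, and what remains is the suboptimality of the actions played, the bonuses, and centered noise.

\paragraph{Our Contributions}
\begin{itemize}
\item For Problem~A, we prove the main theorem of \cite{xu2026} at full strength (Theorem~\ref{thm:A}). The proof consists of the identity above, an induction for optimism, and a summation. The only results it imports are Hoeffding's lemma and the Azuma--Hoeffding inequality.
\item For Problem~B, we show that the algorithm of \cite{xu2026} can eliminate the only optimal action. We obtain the rate claimed there for a different protocol, by changing two lines of the proof (Theorem~\ref{thm:B}).
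\item For Problem~C, we give an instance on which both algorithms of \cite{xu2026} have linear regret. We claim no upper bound for this problem.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} states the theorems and Section~\ref{sec:C} concerns Problem~C. The two lemmas are stated in Section~\ref{sec:aux}, and Sections~\ref{sec:compare}--\ref{sec:related} relate the argument to earlier ones. The whole proof of Theorem~\ref{thm:A} is in Appendices~\ref{app:potential}--\ref{app:A}. It uses nothing about Problems B and C.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multi-Player Episodic MDP Model}

There are $M$ players with finite action sets $\mathcal A_1,\dots,\mathcal A_M$, a set of $S$ states, and $K$ episodes of $H$ steps each. Put $T=KH$. Joint actions $\bm a=(a_1,\dots,a_M)$ are ordered lexicographically, and their number is $A=A_{\text{joint}}=\prod_i|\mathcal A_i|$. We assume $A\ge2$, since otherwise there is no regret.

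An \emph{entry} is a triple $z=(h,x,\bm a)$ of a step, a state and a joint action, so there are $HSA$ entries. Each visit to $z$ produces a reward $r\in[0,1]$ and a next state $x'$. The pair $(r,x')$ is drawn afresh from an unknown law that depends only on $z$. The first state of each episode may be chosen by an adversary who knows the past.

\subsection{Value Functions and Bellman Equation}

Let $V_h^\pi(x)$ be the expected reward that a joint policy $\pi$ collects in steps $h,\dots,H$ from state $x$. The optimal values are given by $V^*_{H+1}=0$ and
\begin{align*}
 Q^*(h,x,\bm a)&=\E\big[r+V^*_{h+1}(x')\big],\\
 V_h^*(x)&=\max_{\bm a}Q^*(h,x,\bm a).
\end{align*}
The variable $r+V^*_{h+1}(x')$ takes values in $[0,H]$.

\subsection{Regret and Learning Objective}

Write $x_h^k$, $\bm a_h^k$ and $r_h^k$ for the state, joint action and reward at step $h$ of episode $k$, and $\pi_k$ for the joint policy of that episode. Every player has the same regret,
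\[
 R_T=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(x_1^k).
\]
For a failure probability $p\in(0,1)$, put $\iota=\log(SAT/p)$. Since $A\ge 2$, we have $e^{-\iota}\le p/2<1/2$.

\subsection{Information Asymmetry Models}

The players fix a protocol in advance and send no messages afterwards. Each of them sees the states and its own actions. The three models of \cite{chang2021,xu2026} differ in what else is seen.

\paragraph{Problem A} All players see the same reward. The actions of the others are hidden.

\paragraph{Problem B} All players see the joint action. Each sees only its own independent copy of the reward.

\paragraph{Problem C} Rewards are private as in Problem~B, and actions are hidden as in Problem~A.

\section{Main Results}\label{sec:results}

\subsection{Problem A: Asymmetry in Actions}

Algorithm~\ref{alg:mq} is \texttt{mQ-learning} from \cite{xu2026}. Each player runs the UCB-Hoeffding algorithm of \cite{jin2018} on joint actions, with learning rate and bonus
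\[
 \alpha_t=\frac{H+1}{H+t},\qquad b_t=c\sqrt{H^3\iota/t}.
\]

\begin{algorithm}[t]
\caption{\texttt{mQ-learning} \cite{xu2026}, as run by player $i$}\label{alg:mq}
\begin{algorithmic}[1]
\STATE Set $Q\equiv H$, $N\equiv0$, $V_h\equiv H$ for $h\le H$, and $V_{H+1}\equiv0$.
\FOR{each episode and each step $h=1,\dots,H$}
\STATE In the current state $x$, let $\bm a$ be the lexicographically first maximizer of $Q(h,x,\cdot)$. Put $z=(h,x,\bm a)$.
\STATE Play $a_i$, and observe $r$ and $x'$.
\STATE $N(z)\leftarrow N(z)+1$ and $t\leftarrow N(z)$.
\STATE $Q(z)\leftarrow(1-\alpha_t)Q(z)+\alpha_t\,[r+V_{h+1}(x')+b_t]$.
\STATE $V_h(x)\leftarrow\min\{H,\max_{\bm a'}Q(h,x,\bm a')\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Synchronization}
As observed in \cite{xu2026}, players with equal tables select the same $\bm a$, so $\bm a$ is the joint action actually played. They then see the same $(r,x')$ and make the same update. By induction their tables always agree, and we may speak of a single table.

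\begin{theorem}\label{thm:A}
In Problem~A, let $c\ge2$ and $p\in(0,1)$. With probability at least $1-p$, \texttt{mQ-learning} satisfies
\[
 R_T\le 8c\sqrt{H^4SAT\iota}.
\]
\end{theorem}

\begin{remark}
Taking $c=2$ gives \cite[Theorem~3]{xu2026}. The bound holds for every $K$, with random rewards and with no additive term. The case $M=1$ is \cite[Theorem~1]{jin2018}.
\end{remark}

\subsection{Problem B: Asymmetry in Rewards}\label{sec:B}

The same rate is claimed in \cite[Theorem~5]{xu2026} for an elimination algorithm, \texttt{mQ-learning-intervals}. Its lower estimates are built from optimistic next-state values, so they need not lie below $Q^*$. Appendix~\ref{app:counter} gives an instance on which it discards the only optimal action. We keep the idea of signaling by a visible deviation \cite{chang2023,xu2026}, but make rejections temporary.

\paragraph{The veto protocol}
Put $\varepsilon=\sqrt{H^3SA/T}$, and appoint as \emph{leader} a player with at least two actions. Only the leader keeps $Q$, $N$ and $V$, initialized as in Algorithm~\ref{alg:mq}. For each $(h,x)$, all players keep a \emph{candidate} joint action, initially the first one. At $(h,x)$ with candidate $\bm a$, they act as follows.
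\begin{enumerate}
\item Everyone plays their component of $\bm a$, with one exception. If $Q(h,x,\bm a)<V_h(x)-\varepsilon$, the leader \emph{vetoes} by playing the first of its other actions.
\item The leader applies lines 5--6 of Algorithm~\ref{alg:mq} to the entry actually visited, using its own reward.
\item After a veto, everyone advances the candidate cyclically. If it returns to the first joint action, the leader lowers $V_h(x)$ by $\varepsilon$. This rule replaces line~7.
\end{enumerate}

\begin{theorem}\label{thm:B}
In Problem~B, let $c\ge2$ and $p\in(0,1)$. With probability at least $1-p$, the veto protocol satisfies $R_T\le12c\sqrt{H^4SAT\iota}$.
\end{theorem}

\section{Problem C: Full Information Asymmetry}\label{sec:C}

The algorithms \texttt{mEXC} and \texttt{mEXC-Bellman} play a least-visited joint action for $K'=\lceil(SA)^{1/3}K^{2/3}\rceil$ episodes. Each player then commits to the greedy policy of its own table. The $\tilde O(T^{2/3})$ bound stated for them in \cite[Theorem~7]{xu2026} fails, because accurate tables can have different maximizers.

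Take $H=S=1$ and two players with actions $\{1,2\}$. The reward is uniform on $[0,1]$ if their actions match, and $0$ otherwise. For $K=4j^3$ we have $K'=4j^2$, so the four joint actions are explored equally often and carry equal bonuses, if any. By symmetry, each player prefers $(1,1)$ or $(2,2)$ with probability $1/2$ each, independently of the other player. With probability $1/2$ they disagree, and then $R_T\ge(K-K')/2$.

\section{Auxiliary Results and Proof Sketch}\label{sec:aux}

Let $Q^k$, $V^k$ and $N^k$ be the tables of Algorithm~\ref{alg:mq} after $k-1$ episodes. Put $D^k=Q^k-Q^*$ and $z_h^k=(h,x_h^k,\bm a_h^k)$, and let $b_h^k$ be the bonus used at step $h$ of episode $k$. The value error, the action gap and the noise at that step are
\begin{align*}
 \phi_h^k&=V_h^k(x_h^k)-V_h^*(x_h^k),\\
 g_h^k&=V_h^*(x_h^k)-Q^*(z_h^k),\\
 \xi_h^k&=r_h^k+V_{h+1}^*(x_{h+1}^k)-Q^*(z_h^k).
\end{align*}
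Thus $\phi_{H+1}^k=0$, $0\le g_h^k\le H$ and $|\xi_h^k|\le H$. For $z=z_h^k$ and $t=N^{k}(z)+1$, subtracting $Q^*(z)$ from line~6 gives
\begin{equation}\label{eq:update}
 D^{k+1}(z)=(1-\alpha_t)D^k(z)+\alpha_t\big(\phi_{h+1}^k+\xi_h^k+b_t\big).
\end{equation}

\subsection{The Potential}

Let $\gamma=1+1/H$, so that $1\le\gamma^h\le e$ for $0\le h\le H$. Define
\[
 \Phi^k=\sum_{z=(h,x,\bm a)}\gamma^{h-1}\Big(1+\frac{N^k(z)}{H}\Big)D^k(z).
\]

\begin{lemma}[Potential]\label{lem:potential}
On every sample path and in every episode $k$,
\[
 \phi_1^k+\sum_{h=1}^Hg_h^k\le\Phi^k-\Phi^{k+1}+\sum_{h=1}^H\gamma^h\big(\xi_h^k+b_h^k\big).
\]
\end{lemma}

\subsection{Optimism}

\begin{lemma}[Optimism]\label{lem:optimism}
Let $c\ge2$. With probability at least $1-p/2$, we have $Q^k\ge Q^*$ and $V^k\ge V^*$ for all $k\le K+1$.
\end{lemma}

This statement is the lower half of \cite[Lemma~4.3]{jin2018}. We prove it directly from \eqref{eq:update}, and we do not need the upper half.

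\subsection{Concentration via Azuma--Hoeffding}

We use two classical facts \cite{hoeffding1963,azuma1967}. \emph{Hoeffding's lemma} says that a centered variable $\xi$ with values in an interval of length $H$ satisfies $\log\E e^{\lambda\xi}\le\lambda^2H^2/8$ for all real $\lambda$. The \emph{Azuma--Hoeffding inequality} says that if $(\mathcal F_k)$ is a filtration and $Y_k\in[-L,L]$ is $\mathcal F_{k+1}$-measurable, then with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:azuma}
 \sum_{k=1}^K\E[Y_k\mid\mathcal F_k]\le\sum_{k=1}^KY_k+L\sqrt{2K\iota}.
\end{equation}

\subsection{Proof Sketch for Theorem~\ref{thm:A}}

The regret of an episode is the expected sum of its gaps, so we sum Lemma~\ref{lem:potential} over $k$. Optimism lets us discard $\phi_1^k$ and the final errors, and \eqref{eq:azuma} removes the noise. An entry visited $n$ times then costs at most $2eb_1\sqrt n$, and Cauchy--Schwarz finishes the argument. Appendix~\ref{app:A} gives the details.

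\section{Comparison of Approaches}\label{sec:compare}

The simplest earlier proof that we know is that of \cite[Section~4]{jin2018}, which \cite{xu2026} follows. It starts from the weights $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$ and has five parts:
\begin{enumerate}
\item bounds on $\sum_i\alpha_t^i/\sqrt i$ and $\sum_i(\alpha_t^i)^2$, and the series identity $\sum_{t\ge i}\alpha_t^i=1+1/H$;
\item an expansion of $Q^k-Q^*$ over all earlier visits;
\item a lower and an upper bound on that expansion;
\item a decomposition of $V_h^k-V_h^{\pi_k}$, whose sum over episodes is regrouped into a recursion in $h$;
\item the summation of bonuses and noise, with a case distinction on $T$ to remove an additive term $H^2SA$.
\end{enumerate}

Our proof never defines the weights, so parts 1 and 2 disappear. The upper bound in part~3 and all of part~4, which contains what \cite{jin2018} calls the key step, are replaced by Lemma~\ref{lem:potential}. That lemma is deterministic, concerns a single episode, and comes from multiplying \eqref{eq:update} by $1+t/H$. Optimism remains, but it needs only that $b_t$ decreases and that $(1-\alpha_t)\alpha_{t-1}\le\alpha_t\le2H/t$. The summation in part~5 also remains. It needs no case distinction, because the initial error of a visited entry is at most its first bonus.

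\section{Discussion}

\subsection{Where the Potential Comes From}

Since $1+t/H=\gamma/\alpha_t$, the potential divides each error by its current step size. The same normalization is used in the analysis of online gradient descent \cite{zinkevich2003}, there for squared distances. The factors $\gamma^{h-1}$ make the value errors of consecutive steps cancel. That $(1+1/H)^H\le e$ keeps the growth across steps bounded is the insight behind the learning rate of \cite{jin2018}.

\subsection{What the Proof Needs from the Players}

The rules for choosing actions and updating $V$ are used in only two places. Lemma~\ref{lem:potential} needs $Q^k(z_h^k)\ge V_h^k(x_h^k)$, and a shortfall in this inequality adds at most $e$ times its size to the bound. Lemma~\ref{lem:optimism} needs $V$ to stay optimistic as long as $Q$ has been. The veto protocol meets the second requirement exactly and the first with a small total shortfall.

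\section{Related Work}\label{sec:related}

\paragraph{Multi-Player Learning}
The asymmetry models and coordination by lexicographic tie-breaking come from \cite{chang2021}, and signaling by deviation from \cite{chang2023}. Their use in MDPs, and Algorithm~\ref{alg:mq}, are from \cite{xu2026}.

\paragraph{Episodic MDPs}
The update rule, the bonus and the regret rate are due to Jin et al.\ \cite{jin2018}. Gap-dependent bounds \cite{yang2021} and tail bounds \cite{khodadadian2025} for optimistic Q-learning also rest on the unrolled weights. Zhang, Zhou and Ji \cite{zhang2020} avoid those weights by changing the algorithm so that it updates in stages. Writing regret as an expected sum of gaps is standard; see, for example, \cite{yang2021}.

\paragraph{Potential Arguments}
Charging mistakes to the decrease of an optimistic table is an old idea. Koenig and Simmons \cite{koenig1993} use it for Q-learning in deterministic domains, and Strehl et al.\ \cite{strehl2006} count decrements of a fixed size, as we do for vetoes. The closest relative of Lemma~\ref{lem:potential} that we know is the analysis of real-time dynamic programming by Efroni et al.\ \cite{efroni2019}. There the values are computed from a model and decrease monotonically, and their unweighted sum telescopes. The values of Algorithm~\ref{alg:mq} are noisy and move by small steps, which is why we weight them by visit counts. We have not seen this potential used for the algorithm before.

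\paragraph{Stochastic Approximation}
Our proof of optimism compares the iterates with an auxiliary noise recursion and bounds its moment generating function by induction. We take this device from Wainwright's analysis of synchronous Q-learning \cite{wainwright2019}. Drawing all samples in advance is customary for bandits \cite{lattimore2020}.

\section{Conclusion}

The regret bound for \texttt{mQ-learning}, and with it the bound for single-agent Q-learning with Hoeffding bonuses, follows from optimism and one telescoping identity. The same argument covers Problem~B once elimination is replaced by vetoes. We have not examined whether a similar potential shortens the analysis of Bernstein bonuses.

\appendices

\section{Proof of Lemma~\ref{lem:potential} (Potential)}\label{app:potential}

\begin{pf}
Multiplying \eqref{eq:update} by $1+t/H$ and rearranging gives
\begin{multline*}
 \Big(1+\frac tH\Big)D^{k+1}(z)-\Big(1+\frac{t-1}H\Big)D^k(z)\\
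 =\gamma\big(\phi_{h+1}^k+\xi_h^k+b_h^k\big)-D^k(z).
\end{multline*}
Episode $k$ changes only the entries $z_1^k,\dots,z_H^k$, so
\[
 \Phi^{k+1}-\Phi^k=\sum_{h=1}^H\Big[\gamma^h\big(\phi_{h+1}^k+\xi_h^k+b_h^k\big)-\gamma^{h-1}D^k(z_h^k)\Big].
\]
The action played is greedy, so $Q^k(z_h^k)\ge V_h^k(x_h^k)$. Equivalently,
\begin{equation}\label{eq:greedy}
 D^k(z_h^k)\ge\phi_h^k+g_h^k.
\end{equation}
Substitute this in the sum. The terms $\gamma^h\phi_{h+1}^k-\gamma^{h-1}\phi_h^k$ telescope to $-\phi_1^k$, and $\gamma^{h-1}g_h^k\ge g_h^k$. The lemma follows.
\end{pf}

\section{Proof of Lemma~\ref{lem:optimism} (Optimism)}\label{app:optimism}

\begin{pf}
For each entry $z$, draw $K$ independent pairs $(r,x')$ in advance, and reveal the $t$-th pair at the $t$-th visit. This does not change the law of the process. The corresponding noises $\xi_t(z)=r+V^*_{h+1}(x')-Q^*(z)$ are independent, centered, and confined to an interval of length $H$. Set $Z_0(z)=0$ and
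\[
 Z_t(z)=(1-\alpha_t)Z_{t-1}(z)+\alpha_t\xi_t(z).
\]
By Hoeffding's lemma and induction on $t\ge1$,
\[
 \log\E e^{\lambda Z_t(z)}\le\lambda^2H^2\alpha_t/8\quad\text{for all real }\lambda.
\]
Indeed $\alpha_1=1$, and for $t\ge2$ we have $(1-\alpha_t)\alpha_{t-1}=\frac{t-1}{H+t-1}\alpha_t\le\alpha_t$, whence $(1-\alpha_t)^2\alpha_{t-1}+\alpha_t^2\le\alpha_t$. Chernoff's bound and $\alpha_t\le2H/t$ now give
\[
 \Pr\big(Z_t(z)<-b_t\big)\le e^{-2b_t^2/(H^2\alpha_t)}\le e^{-c^2\iota}\le e^{-2\iota}.
\]
There are $SAT$ pairs $(z,t)$, and $SATe^{-2\iota}=pe^{-\iota}\le p/2$. So with probability at least $1-p/2$, we have $Z_t(z)+b_t\ge0$ for all of them.

On this event we show by induction on $k$ that
\begin{equation}\label{eq:invariant}
 D^k(z)\ge Z_t(z)+b_t\quad\text{whenever }t=N^k(z)\ge1.
\end{equation}
For $k=1$ there is nothing to prove. If \eqref{eq:invariant} holds at $k$, then $Q^k\ge Q^*$, since unvisited entries equal $H$. Hence
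\begin{equation}\label{eq:Vopt}
 V^k\ge V^*
\end{equation}
by lines 1 and 7, and so $\phi_{h+1}^k\ge0$. For an entry $z$ that receives its $t$-th visit in episode $k$, \eqref{eq:update} and $b_{t-1}\ge b_t$ give
\begin{align*}
 D^{k+1}(z)&\ge(1-\alpha_t)\big(Z_{t-1}(z)+b_{t}\big)+\alpha_t\big(\xi_t(z)+b_t\big)\\
 &=Z_t(z)+b_t.
\end{align*}
This also holds for $t=1$, where $1-\alpha_t=0$. The other entries do not change, so \eqref{eq:invariant} holds at $k+1$.
\end{pf}

\section{Proof of Theorem~\ref{thm:A}}\label{app:A}

\begin{pf}
Let $\mathcal F_k$ be the observed history up to and including $x_1^k$, and put
\[
 Y_k=\sum_{h=1}^H\big(g_h^k-\gamma^h\xi_h^k\big),\qquad\text{so that }|Y_k|\le4H^2.
\]
Each $\xi_h^k$ has mean zero given $\mathcal F_k$, and the sum $\sum_h(g_h^k-\xi_h^k)$ telescopes to $V_1^*(x_1^k)-\sum_hr_h^k$. Therefore $\E[Y_k\mid\mathcal F_k]=(V_1^*-V_1^{\pi_k})(x_1^k)$.

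With probability at least $1-p$, both \eqref{eq:azuma} and the conclusion of Lemma~\ref{lem:optimism} hold. Then $\phi_1^k\ge0$, and Lemma~\ref{lem:potential} yields
\[
 R_T-4H^2\sqrt{2K\iota}\le\sum_kY_k\le\Phi^1-\Phi^{K+1}+e\sum_{k,h}b_h^k.
\]
Split the right side by entries. An entry that is never visited contributes $0$. An entry visited $n\ge1$ times has $D^1\le H\le b_1$ and $D^{K+1}\ge0$, so it contributes at most
\[
 eb_1+eb_1\sum_{t=1}^n\frac1{\sqrt t}\le2eb_1\sqrt n,
\]
where we used $\sum_{t\le n}t^{-1/2}\le2\sqrt n-1$. The visit counts of the $HSA$ entries add up to $T$. By Cauchy--Schwarz,
\begin{align*}
 R_T&\le2eb_1\sqrt{HSAT}+4H^2\sqrt{2K\iota}\\
 &\le(2ec+4)\sqrt{H^4SAT\iota},
\end{align*}
since $2K\le SAT$. Finally, $2ec+4\le8c$ for $c\ge2$.
\end{pf}

\section{Proof of Theorem~\ref{thm:B}}\label{app:B}

\begin{pf}
Vetoes are visible, so the players agree on all candidates. The data for step $h$ change only at step $h$, so $\pi_k$ is fixed when episode $k$ begins. The leader's table obeys \eqref{eq:update}. In Appendices~\ref{app:potential}--\ref{app:A}, only \eqref{eq:Vopt} and \eqref{eq:greedy} need new arguments.

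For \eqref{eq:Vopt}, the induction provides $Q^j\ge Q^*$ for all $j\le k$. The value $V_h(x)$ drops from $w$ to $w-\varepsilon$ only after every $\bm a$ has been vetoed at level $w$. Each of these vetoes shows that $Q^*(h,x,\bm a)<w-\varepsilon$. Hence $V_h^*(x)<w-\varepsilon$, and \eqref{eq:Vopt} is preserved.

On the event of Lemma~\ref{lem:optimism} we have $Q^k\ge0$, and always $V^k\le H$. So \eqref{eq:greedy} holds with a shortfall of at most $H$ at a veto, and at most $\varepsilon$ at any other step. A veto in the $j$-th cycle at $(h,x)$ requires $0\le Q(h,x,\bm a)<H-j\varepsilon$. Each of the $HS$ pairs $(h,x)$ therefore sees at most $AH/\varepsilon$ vetoes, and the total shortfall is at most
\[
 \varepsilon T+H^3SA/\varepsilon=2\sqrt{H^3SAT}.
\]
Shortfalls enter Lemma~\ref{lem:potential} with weights $\gamma^{h-1}\le e$. The bound of Theorem~\ref{thm:A} thus grows by at most $2e\sqrt{H^3SAT}$. This is at most $4c\sqrt{H^4SAT\iota}$, since $c\ge2$ and $\iota\ge\log2$.
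\end{pf}

\section{A Counterexample for the Interval Algorithm}\label{app:counter}

The algorithm \texttt{mQ-learning-intervals} \cite{xu2026} keeps tables $Q^{\rm up}$ and $Q^{\rm low}$, initially $H$ and $0$. It updates them at rate $\alpha_t$ toward $r+V_{h+1}(x')+b_t$ and $r+V_{h+1}(x')-b_t$, with the same $V$. The candidate is the least-played surviving action. If its upper estimate is below some lower estimate, a player deviates and the candidate is eliminated. The pseudocode does not say which table defines $V$. We take $V=\min\{H,\max Q^{\rm up}\}$, since the proof in \cite{xu2026} treats that table as optimistic.

Let $H=2$, with two joint actions $\bm u<\bm v$ and deterministic rewards. In the initial state both actions pay $0$. Action $\bm u$ leads to a state $y$ where both actions pay $1$. Action $\bm v$ leads to a uniformly random one of $\lceil\sqrt K\rceil$ states where both pay $0$. Thus $\bm u$ is better by $1$.

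Fix any $c>0$ and $p$, put $m=\lceil\log^2K\rceil$, and let $K\to\infty$. Then $b_1\to\infty$ and $b_m\to0$. With probability tending to $1$, the first $m$ draws of the successor of $\bm v$ are distinct, so each has $V_2=2$ on arrival. We work on this event. Averaging $b_1,\dots,b_t$ at the rates $\alpha_1,\dots,\alpha_t$ gives at most $2b_t$, by induction from
\[
 2(1-\alpha_t)b_{t-1}+\alpha_tb_t=\frac{2\sqrt{t(t-1)}+H+1}{H+t}\,b_t\le2b_t.
\]

In the initial state, the two actions alternate until one is eliminated. Lower estimates there never exceed $2$, while $Q^{\rm up}(\bm v)\ge2$ during the first $m$ plays of $\bm v$. So $\bm v$ survives these plays, and after them $Q^{\rm low}(\bm v)\ge2-2b_m$.

At $y$ we always have $Q^{\rm low}\le1\le Q^{\rm up}$, so the actions alternate there too. On the $i$-th arrival at $y$, for $i\ge3$, each has been played at least $i/4$ times, and hence $V_2(y)\le1+4b_i$. For $i\le2$ and large $K$, the same bound follows from $V_2\le2$. After $m$ plays of $\bm u$ in the initial state, we therefore have $Q^{\rm up}(\bm u)\le1+10b_m$.

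For large $K$ we have $1+10b_m<2-2b_m$, so $\bm u$ is eliminated within $2m+1$ episodes. There are then two possibilities. If $\bm v$ is also eliminated before the last episode, no action survives and the algorithm is undefined. Otherwise the regret is $K-o(K)$, whereas the claimed bound is $O(K^{3/4}\sqrt{\log K})$.

\end{document}
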